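\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\X}{{\bigcirc}}
\newcommand{\F}{\Diamond}
\newcommand{\G}{\Box}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\comp}[1]{\textsf{\upshape #1}}
\newcommand{\CS}[2]{\comp{CS[#1, #2]}}
\newcommand{\Sig}[1]{\mathsf{\Sigma}^p_{#1}}
\newcommand{\sinit}{s_{\mathit{init}}}
\newcommand{\meet}{\mathit{meet}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\negt}{\mathit{neg}}
\newcommand{\carry}{\mathit{carry}}
\newcommand{\cnt}{\mathit{count}}
\newcommand{\run}{\mathit{run}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1.}\ }

\begin{document}

\title{A Short Proof of the Complexity Classification of HyperLTL Controller Synthesis}
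\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can controllable transitions be removed from a finite plant, without creating a deadlock, so that a HyperLTL formula holds? For a fixed formula, Bonakdarpour and Finkbeiner classified the complexity of this question by the quantifier prefix and by whether the plant is a tree, an acyclic graph, or a general graph. We give a short proof of their entire classification. It assumes only standard facts about B\"uchi automata and complexity classes. In particular, the model checking bounds that the original proof imports are proved along the way. One entry becomes sharper: on acyclic plants, the $\exists^*\forall$ fragment is NP-complete.
\end{abstract}

\section{Introduction}

A \emph{hyperproperty}~\cite{cs10} constrains how the executions of a system relate to one another. The logic HyperLTL~\cite{cfkmrs14} expresses such constraints by quantifying over traces. For instance,
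\[
\forall\pi.\forall\pi'.\ \G(i_\pi\Leftrightarrow i_{\pi'})\Rightarrow\G(o_\pi\Leftrightarrow o_{\pi'})
\]
says that the output $o$ depends on the input $i$ alone. In \emph{controller synthesis}, one tries to enforce such a formula by disabling transitions of a given \emph{plant}. Some transitions belong to an adversary and cannot be disabled.

Bonakdarpour and Finkbeiner~\cite{bf20} classified the complexity of this problem in the size of the plant. Their proof combines several algorithms and reductions with earlier theorems on HyperLTL model checking~\cite{bf18,frs15,rabe16} and on program revision~\cite{bek09}. We prove the classification, shown in Table~\ref{tab:main}, without those theorems. Each type of plant is handled as follows.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||l|l|l|}
\hline
\textbf{Fragment} & \textbf{Tree} & \textbf{Acyclic} & \textbf{General}\\
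\hline\hline
E$^*$ & \comp{L}-complete (Thm.~\ref{thm:tree-ea}) & \comp{NL}-complete (Thm.~\ref{thm:acyc-e}) & \comp{NL}-complete (Cor.~\ref{cor:gen-free})\\
\hline
E$^*$A & \comp{L}-complete (Thm.~\ref{thm:tree-ea}) & \comp{NP}-complete (Thm.~\ref{thm:acyc-alt}) & \comp{PSPACE}-complete (Thm.~\ref{thm:gen-alt})\\
\hline
AE$^*$ & \comp{P}-complete (Thm.~\ref{thm:tree-ae}) & $\Sig{2}$-complete (Thm.~\ref{thm:acyc-alt}) & \comp{PSPACE}-complete (Thm.~\ref{thm:gen-alt})\\
\hline
AA$^+$ & \comp{NP}-complete (Thm.~\ref{thm:tree-full}) & \comp{NP}-complete (Thm.~\ref{thm:acyc-a}) & \comp{NP}-complete (Cor.~\ref{cor:gen-free})\\
\hline
(EA)$k$, $k\ge1$ & \comp{NP}-complete (Thm.~\ref{thm:tree-full}) & $\Sig{k}$-complete (Thm.~\ref{thm:acyc-alt}) & $(k{-}1)$-\comp{EXPSPACE}-complete (Thm.~\ref{thm:gen-alt})\\
\hline
(AE)$k$, $k\ge1$ & \comp{NP}-complete (Thm.~\ref{thm:tree-full}) & $\Sig{k+1}$-complete (Thm.~\ref{thm:acyc-alt}) & $(k{-}1)$-\comp{EXPSPACE}-complete (Thm.~\ref{thm:gen-alt})\\
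\hline
HyperLTL & \comp{NP}-complete (Thm.~\ref{thm:tree-full}) & in \comp{PSPACE} (Cor.~\ref{cor:acyc-full}) & decidable, nonelementary (Cor.~\ref{cor:gen-full})\\
\hline
\end{tabular}
\medskip
\caption{Controller synthesis for a fixed formula; $k$ counts quantifier alternations. For E$^*$A on acyclic plants, \cite{bf20} gives membership in $\Sig{2}$.}
\label{tab:main}
\end{table*}

\begin{itemize}
\item \textbf{Trees.} One lemma about the most permissive controller gives the upper bounds \comp{L} and \comp{P}. One family of trees and the formula $\F(b_\pi\wedge a_{\pi'})$ give hardness for both \comp{P} and \comp{NP}. This replaces the normal form for Horn clauses, the binary encoding of literals, and the three-part specification used in~\cite{bf20}.

\item \textbf{Acyclic graphs.} Every path of our plant carries both a clause and a truth assignment. There is thus only one kind of trace, and the quantifiers need no guards to keep clause traces and assignment traces apart.

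\item \textbf{General graphs.} We measure long distances on a trace with residue classes. These are closed under taking suffixes, so the binary counter that produces them needs no start or end condition. It takes three lines of LTL.
\end{itemize}

Section~\ref{sec:related} identifies the ideas that we retain from~\cite{bf20} and from other work.

\paragraph*{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:example} introduces the trees used in two of the reductions, and Section~\ref{sec:problem} defines the problem. Sections~\ref{sec:tree}--\ref{sec:general} prove the three columns of Table~\ref{tab:main}. Sections~\ref{sec:related} and~\ref{sec:conclusion} contain related work and conclusions.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Plants}

Let $\mathsf{AP}$ be a finite set of propositions and $\Sigma=2^{\mathsf{AP}}$.

\begin{definition}
A \emph{plant} $\langle S,\sinit,\mathfrak c,\mathfrak u,L\rangle$ has a finite state set $S$, an initial state $\sinit$, disjoint sets $\mathfrak c,\mathfrak u\subseteq S\times S$ of \emph{controllable} and \emph{uncontrollable} transitions, and a labeling $L\colon S\to\Sigma$. Every state must have an outgoing transition.
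\end{definition}

A \emph{path} is an infinite walk from $\sinit$, and its \emph{trace} is its sequence of labels. A state is \emph{terminal} if its only outgoing transition is a self-loop. A plant is \emph{acyclic} if these loops are its only cycles. It is a \emph{tree} if deleting them leaves a tree rooted at $\sinit$; the terminal states are then its \emph{leaves}. In our constructions, transitions are uncontrollable unless we say otherwise.

\subsection{The Temporal Logic HyperLTL}

A HyperLTL formula has the form $Q_1\pi_1\ldots Q_m\pi_m.\,\psi$ with $Q_i\in\{\exists,\forall\}$. The variables range over the traces of the plant. The \emph{matrix} $\psi$ is an LTL formula over atoms $a_\pi$ and is evaluated at position $0$. At position $i$:
\begin{itemize}
\item $a_\pi$ holds if $a$ belongs to letter $i$ of the trace $\pi$;
\item $\X\theta$ holds if $\theta$ holds at $i+1$;
\item $\theta\U\theta'$ holds if $\theta'$ holds at some $j\ge i$ and $\theta$ holds at $i,\ldots,j-1$.
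\end{itemize}
We abbreviate $\F\theta=\mathsf{true}\U\theta$ and $\G\theta=\neg\F\neg\theta$, and write $\oplus$ for exclusive or. A formula with $k$ \emph{alternations} has $k+1$ maximal \emph{blocks} of like quantifiers.

\subsection{Automata}

We use three facts about nondeterministic B\"uchi automata over a fixed alphabet.
\begin{itemize}
\item The tuples of traces that satisfy a matrix, read as words over $\Sigma^m$, are recognized by an automaton~\cite{vw94}.
\item Nonemptiness is in \comp{NL}: guess a reachable cycle through an accepting state.
\item An automaton with $n$ states has a complement automaton whose states are strings of length polynomial in $n$. Its initial states, accepting states, and transitions can be recognized in polynomial time~\cite{kv01}.
\end{itemize}
An automaton for $\theta$ yields one for $\exists\pi.\theta$ with $|S|$ times as many states: guess a path for $\pi$ step by step. We call this the \emph{product} with the plant.

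\begin{lemma}
\label{lem:eval}
Fix a matrix $\psi$.
\begin{enumerate}
\item[(a)] A formula consisting of one quantifier block followed by $\psi$ can be evaluated in polynomial time, given a plant and words $u\sigma^\omega$ ($u\in\Sigma^*$, $\sigma\in\Sigma$) for its free variables. If it is closed and existential, it can be evaluated in \comp{NL}.
\item[(b)] Given a tree and a leaf for each variable, $\psi$ can be evaluated on the traces of these leaves in logarithmic space.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take the automaton for $\psi$, or for $\neg\psi$ if the block is universal. Form its product with the plant for each bound variable, and with a single path spelling $u\sigma^\omega$ for each free variable. The result is computable in logarithmic space. Test it for nonemptiness.

(b) The tuple of traces is constant from position $|S|$ on, and each of its letters can be found by following parent pointers. Run the subset construction of the fixed automaton for $\psi$ up to that position. A fixed table then tells whether the constant suffix is accepted.
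\end{proof}

\section{Motivating Example}
\label{sec:example}

Suppose that the executions of a system offer and request resources $1,\ldots,n$. An \emph{item} is a pair $(A,B)$ of sets of resources; it \emph{offers} $A$ and \emph{requests} $B$. We draw it as a chain of $n$ states ending in a leaf. The $i$th state is labeled $a$ if $i\in A$, and $b$ if $i\in B$.

A \emph{fan} is a tree whose root leads to states called \emph{groups}, each of which leads to the chains of one or more items. The root and the groups have empty labels. If $\pi$ runs through the item $(A,B)$ and $\pi'$ through $(A',B')$, then
\[
\meet\ =\ \F(b_\pi\wedge a_{\pi'})
\]
holds iff $B\cap A'\neq\emptyset$. Hence $\forall\pi.\exists\pi'.\,\meet$ says that every item has a request that some item serves, and $\forall\pi.\forall\pi'.\,\neg\meet$ says that no request is served. We will see that enforcing the first is \comp{P}-hard and enforcing the second is \comp{NP}-hard.

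\section{Problem Statement}
\label{sec:problem}

A \emph{controller} is a set $\mathfrak c'\subseteq\mathfrak c$ such that every state has an outgoing transition in $\mathfrak c'\cup\mathfrak u$. It \emph{reaches} the states on the paths of $\langle S,\sinit,\mathfrak c',\mathfrak u,L\rangle$. It is a \emph{solution} for a closed formula $\varphi$ if that plant satisfies $\varphi$. The \emph{controller synthesis problem} for $\varphi$ asks whether a given plant has a solution.

As in~\cite{bf20}, \CS{Fragment}{Type} denotes the problem for a class of formulas and a type of plant. Fragments are regular expressions over the quantifiers E and A. In addition, (EA)$k$ and (AE)$k$ consist of the formulas with $k$ alternations that start with $\exists$ and $\forall$, respectively.

\emph{All complexities are in the size of the plant.} Membership in a class is asserted for every fixed formula of the fragment, and hardness for some fixed formula. Reductions are first-order for \comp{L}, logarithmic-space for \comp{NL} and \comp{P}, and polynomial-time otherwise. With $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$, the class $j$-\comp{EXPSPACE} is defined by the space bounds $\exp_j(n^{O(1)})$. Thus $0$-\comp{EXPSPACE} is \comp{PSPACE}. See~\cite{pap94} for the textbook facts on complexity that we use.

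Every plant has a trace, so adding unused quantifiers does not change the meaning of a formula. We call this \emph{padding}. It transfers lower bounds to longer prefixes and upper bounds to shorter ones.

\section{Complexity of Controller Synthesis for Tree-shaped Graphs}
\label{sec:tree}

In a tree, quantifiers range over the leaves that the controller reaches. We first describe the most permissive controller that stays within a given set $G$ of leaves.

Call a leaf \emph{safe} if it lies in $G$. An inner state with outgoing uncontrollable transitions is safe if all of them lead to safe states. Any other inner state is safe if it has a safe child. Let $K(G)\subseteq G$ consist of the leaves whose entire path from the root is safe.

\begin{lemma}
\label{lem:kernel}
For every set $G$ of leaves of a tree:
\begin{enumerate}
\item[(a)] If all leaves reached by a controller lie in $G$, then they lie in $K(G)$.
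\item[(b)] If $K(G)\ne\emptyset$, then $K(G)$ is the set of leaves reached by some controller.
\item[(c)] $K(G)$ is computable in logarithmic space.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) At each inner state, a controller keeps all uncontrollable transitions and at least one transition. By induction from the leaves, every state that it reaches is safe.

(b) Delete the transitions from safe to unsafe states. They are controllable, and every state keeps a successor. The root is safe, so the leaves reached are exactly those in $K(G)$.

(c) Safety of a state is the value of an AND/OR tree, which we evaluate depth first. Suppose the value of a child has just been found. If this value decides the parent's gate, or the child is the gate's last input, then the parent has the same value. Otherwise we move on to the next input. We store only the starting state, the current state, and a constant number of bits.
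\end{proof}

\subsection{The E$^*$A Fragment}

\begin{theorem}
\label{thm:tree-ea}
\CS{E$^*$}{tree} and \CS{E$^*$A}{tree} are \comp{L}-complete in the size of the plant.
\end{theorem}

\begin{proof}
By padding, let $\varphi=\exists\bar\pi.\forall\pi.\,\psi$. For a tuple $\bar\ell$ of leaves, let $G_{\bar\ell}$ be the set of leaves $\ell$ with $\psi(\bar\ell,\ell)$. A controller is a solution iff, for some $\bar\ell$, it reaches all of $\bar\ell$ and no leaf outside $G_{\bar\ell}$. By Lemma~\ref{lem:kernel}, a solution therefore exists iff some $K(G_{\bar\ell})$ is nonempty and contains all of $\bar\ell$. By Lemmas~\ref{lem:eval}(b) and~\ref{lem:kernel}(c), we can try every $\bar\ell$ in logarithmic space.

For the lower bound, it is \comp{L}-hard to decide whether one vertex precedes another in a directed line given by its edge relation~\cite{et97}. Make the first vertex of the line initial and the last terminal, label the two vertices $a$ and $b$, and take $\exists\pi.\,\F(a_\pi\wedge\F b_\pi)$.
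\end{proof}

\subsection{The AE$^*$ Fragment}

\begin{theorem}
\label{thm:tree-ae}
\CS{AE$^*$}{tree} is \comp{P}-complete in the size of the plant.
\end{theorem}

\begin{proof}
Let $\varphi=\forall\pi.\exists\bar\pi.\,\psi$. Start with the set $G_0$ of all leaves and put $G_{t+1}=K(H_t)$, where
\[
H_t=\{\ell\in G_t\mid\psi(\ell,\bar\ell)\text{ for some tuple }\bar\ell\text{ over }G_t\}.
\]
Since $G_{t+1}\subseteq H_t\subseteq G_t$, the three sets coincide after at most $|S|$ rounds, each of which takes polynomial time. If the leaves reached by a solution lie in $G_t$, then they lie in $H_t$, and hence in $G_{t+1}$ by Lemma~\ref{lem:kernel}(a). So if there is a solution, the final set is nonempty. Conversely, a nonempty final set is the leaf set of a controller by Lemma~\ref{lem:kernel}(b), and $H_t=G_t$ says that this controller is a solution.

For the lower bound, we use the \comp{P}-complete monotone circuit value problem~\cite{gol77}. Each of the gates $1,\ldots,n$ is a constant, or the AND or OR of two earlier gates. The question is whether gate $n$ is true.

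\step{Plant}
Take a fan with one group for each gate $i$. Its items are:
\begin{itemize}
\item $(\{i\},\{j\})$ for each input $j$, if $i$ is an AND or OR gate;
\item $(\{i\},\{i\})$, if $i$ is the constant true;
\item $(\{i\},\emptyset)$, if $i$ is the constant false.
\end{itemize}
The controllable transitions are those that leave an OR group and those from the root to the groups other than $n$.

\step{HyperLTL formula}
Take $\forall\pi.\exists\pi'.\,\meet$.

If gate $n$ is true, keep the groups of the true gates and, in their OR groups, the items of the true inputs. Every remaining item requests a true gate, whose group still offers it.

Conversely, take a solution. We show by induction on $i$ that if group $i$ is reached, then gate $i$ is true. The gate is not the constant false, whose item meets nothing. If a reached item requests $j<i$, then group $j$ is reached, because no other group offers $j$; so gate $j$ is true. An OR group keeps some item and an AND group keeps all of them, which completes the induction. Group $n$ is always reached.
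\end{proof}

\subsection{The Full Logic}

\begin{theorem}
\label{thm:tree-full}
\CS{HyperLTL}{tree} is \comp{NP}-complete in the size of the plant. Hardness holds for \comp{AA}, and hence for \comp{AA$^+$}, \comp{(EA)$k$}, and \comp{(AE)$k$} with $k\ge1$.
\end{theorem}

\begin{proof}
Guess a controller and evaluate the $m$ quantifiers by looping over the at most $|S|^m$ tuples of reached leaves, using Lemma~\ref{lem:eval}(b). For the lower bound, we reduce from 3SAT.

\step{Plant}
Take a fan with one group for each clause. The group has an item $(\{i\},\emptyset)$ for each literal $x_i$ of the clause and an item $(\emptyset,\{i\})$ for each literal $\neg x_i$. The transitions leaving the groups are controllable.

\step{HyperLTL formula}
Take $\forall\pi.\forall\pi'.\,\neg\meet$.

A controller selects a nonempty set of literals in every clause. It is a solution iff no two selected literals are complementary. Such a selection exists iff the clauses are satisfiable.
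\end{proof}

\section{Complexity of Controller Synthesis for Acyclic Graphs}
\label{sec:acyclic}

\subsection{The Alternation-free Fragment}

\begin{theorem}
\label{thm:acyc-e}
\CS{E$^*$}{acyclic} is \comp{NL}-complete in the size of the plant.
\end{theorem}

\begin{proof}
Removing traces cannot make an existential formula true, so it suffices to apply Lemma~\ref{lem:eval}(a) to the plant itself. For the lower bound, we use reachability in acyclic graphs. Make the source initial, add loops to the sinks, label the target $a$, and take $\exists\pi.\,\F a_\pi$.
\end{proof}

For two universal quantifiers, hardness is inherited from trees. When paths can merge, one quantifier is enough.

\begin{theorem}
\label{thm:acyc-a}
\CS{A$^+$}{acyclic} is \comp{NP}-complete in the size of the plant. Hardness holds for a single quantifier.
\end{theorem}

\begin{proof}
Guess a controller and apply Lemma~\ref{lem:eval}(a).

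For the lower bound, take a 3SAT instance and create a state for each clause, literal, and variable. The initial state leads to all clauses. A clause leads controllably to its literals, and a literal leads to its variable. A variable leads controllably to two terminal states, $0$ and $1$. Label the positive literals $a$ and the state $1$ with $b$, and take $\forall\pi.\,(\F a_\pi\Leftrightarrow\F b_\pi)$.

Universal formulas survive the removal of traces, so we may assume that the controller keeps just one literal per clause and one value per variable. The formula then says that these values make these literals true.
\end{proof}

\subsection{Formulas with Quantifier Alternation}

\begin{theorem}
\label{thm:acyc-alt}
Let $k\ge1$. In the size of the plant, \CS{(EA)$k$}{acyclic} is $\Sig{k}$-complete and \CS{(AE)$k$}{acyclic} is $\Sig{k+1}$-complete. Hardness holds with one quantifier per block.
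\end{theorem}

\begin{proof}
A path of an acyclic plant enters a terminal state within $|S|$ steps. So the controller and the first $k$ blocks quantify over objects of polynomial size. The last block is a polynomial-time predicate by Lemma~\ref{lem:eval}(a). This gives $\Sig{k+1}$. If the first block is existential, it merges with the choice of the controller, which gives $\Sig{k}$.

It suffices to prove hardness for (AE)$k$. Hardness for (EA)$k$ follows by padding from (AE)$(k{-}1)$, or from Theorem~\ref{thm:acyc-a} if $k=1$. Let $Q_d$ be $\forall$ for odd $d$ and $\exists$ for even $d$. It is $\Sig{k+1}$-hard~\cite{sto76,wra76} to decide the truth of
\[
\exists X_0.\,Q_1X_1\ldots Q_kX_k.\ \mu,
\]
where $\mu$ is a conjunction of clauses $C_1,\ldots,C_m$ if $k$ is even, and the negation of such a conjunction if $k$ is odd. List the variables as $x_1,\ldots,x_n$, with those of $X_0$ first.

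\step{Plant}
The initial state leads to one state $r_j$ for each clause $C_j$. Below $r_j$ lie $n$ layers, where layer $i$ consists of $(j,i,0)$ and $(j,i,1)$. The state $r_j$ leads to both states of layer $1$, each state of a layer leads to both states of the next, and the last layer is terminal. The transitions that descend to layer $i$ are controllable iff $x_i\in X_0$.

Let $d(i)$ be the index of the block containing $x_i$, except that $d(i)=1$ for $x_i\in X_0$. Label $(j,i,v)$ with $a$ if $v=1$, with $\pos^{d(i)}$ if $x_i\in C_j$, and with $\negt^{d(i)}$ if $\neg x_i\in C_j$.

\step{HyperLTL formula}
Let
\[
\sat=\F\bigvee_{d=1}^{k}\big((\pos^d_\tau\wedge a_{\pi_d})\vee(\negt^d_\tau\wedge\neg a_{\pi_d})\big).
\]
Take the prefix $Q_1\pi_1\ldots Q_k\pi_k.\,Q_{k+1}\tau$, followed by $\sat$ if $k$ is even and by $\neg\sat$ if $k$ is odd.

A path is a triple $(j,\alpha,\beta)$ of a clause index, an assignment $\alpha$ to $X_0$, and an assignment $\beta$ to the other variables. A controller leaves exactly the triples with $\alpha\in Z_j$, for certain nonempty sets $Z_1,\ldots,Z_m$. In particular, all $j$ and all $\beta$ remain available.

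Read the values of $X_0$ and $X_1$ from $\pi_1$, and those of $X_d$ from $\pi_d$ for $d\ge2$. Then $\sat$ says that these values satisfy the clause of $\tau$. So $Q_{k+1}\tau$ and the matrix together evaluate $\mu$. Since $\pi_1$ is universal, the controller is a solution iff every $\alpha\in\bigcup_jZ_j$ satisfies $Q_1X_1\ldots Q_kX_k.\,\mu$. This union is never empty, and a controller can make it any singleton. Hence a solution exists iff the quantified Boolean formula is true.
\end{proof}

\begin{corollary}
\label{cor:acyc-full}
\CS{HyperLTL}{acyclic} is in \comp{PSPACE} in the size of the plant.
\end{corollary}

\section{Complexity of Controller Synthesis for General Graphs}
\label{sec:general}

\subsection{The Alternation-free Fragment}

The upper bounds in Theorems~\ref{thm:acyc-e} and~\ref{thm:acyc-a} do not use acyclicity.

\begin{corollary}
\label{cor:gen-free}
In the size of the plant, \CS{E$^*$}{general} is \comp{NL}-complete and \CS{A$^+$}{general} is \comp{NP}-complete. Hardness holds for a single quantifier.
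\end{corollary}

\subsection{Formulas with Quantifier Alternation}

We identify a proposition with the set of positions at which it holds. An \emph{$N$-ruler} is a residue class modulo $N$ in $\mathbb N$. Write
\[
\X_r\theta=\X\big(\neg r\U(r\wedge\theta)\big).
\]
At a position $i$ of an $N$-ruler $r$, this says that $\theta$ holds at $i+N$. By quantifying over all $N$-rulers, we can thus compare every position with the one $N$ steps later.

A binary counter turns short rulers into long ones. Let $\carry=\X(b\U s)$, and let $\cnt$ be the conjunction of
\begin{align}
&\F s\wedge\big(\F(r\wedge s)\Rightarrow\G(r\Leftrightarrow s)\big),\label{eq:c1}\\
&\G\big(r\Rightarrow(\X_r b\Leftrightarrow(b\oplus\carry))\big),\label{eq:c2}\\
&\G\big(x\Leftrightarrow(s\wedge b\wedge\carry)\big).\label{eq:c3}
\end{align}

\begin{lemma}
\label{lem:ruler}
Let $N\ge1$. A set $x$ is an $N2^N$-ruler iff there are sets $s,b$ such that $\cnt$ holds for every $N$-ruler $r$.
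\end{lemma}

\begin{proof}
The $N$-rulers partition $\mathbb N$. So \eqref{eq:c1} holds for all of them iff $s$ is one of them, and \eqref{eq:c2} holds for all of them iff $b(i+N)=b(i)\oplus\carry(i)$ for all $i$.

Suppose $s$ and $b$ exist. From position $\min s<N$ on, $s$ cuts $b$ into $N$-bit numbers, which we read with the most significant bit first. The formula $\carry$ holds at a bit iff all later bits of the same number are $1$. Hence each number is the previous one plus $1$ modulo $2^N$. By~\eqref{eq:c3}, $x$ marks the starts of the numbers $1\cdots1$. These are $N2^N$ apart and the first lies before position $N2^N$, so $x$ is an $N2^N$-ruler.

Conversely, let $s$ be the multiples of $N$ and let $b$ spell $0,1,2,\ldots$ modulo $2^N$. This witnesses one $N2^N$-ruler $x$. Deleting the same initial segment from $s$, $b$, and $x$ preserves the three conditions and produces every other one.
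\end{proof}

\begin{theorem}
\label{thm:gen-alt}
Let $k\ge1$. \CS{(EA)$k$}{general} and \CS{(AE)$k$}{general} are $(k{-}1)$-\comp{EXPSPACE}-complete in the size of the plant. Hardness holds with one quantifier per block.
\end{theorem}

\begin{proof}
Try all controllers, in polynomial space. For each, write $\forall$ as $\neg\exists\neg$ and build an automaton from the matrix outwards. This takes one product per quantifier and one complementation per alternation; an outermost negation just flips the answer. Before the last complementation, the automaton has size $\exp_{k-1}(|S|^{O(1)})$, and we store it. We perform the last complementation, the remaining products, and the nonemptiness test on the fly. By Savitch's theorem, this takes space polynomial in the stored automaton.

For the lower bound, we use plants without controllable transitions. There, negating the formula complements the problem. Since deterministic space classes are closed under complement, it suffices to treat (EA)$k$.

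Fix a deterministic machine with a single one-sided tape that decides a $(k{-}1)$-\comp{EXPSPACE}-complete language in space $\exp_{k-1}(p(|w|))$, for a polynomial $p$ with $p(|w|)\ge|w|$. Given a nonempty input $w$, put
\[
N_0=p(|w|)+3,\qquad N_{j+1}=N_j2^{N_j},\qquad N=N_{k-1}.
\]
The computation fits into $N-3$ cells. Add an unvisited blank cell $\#$ at each end, so that a configuration is a word of length $N-1$ over the alphabet $\Gamma$ of tape symbols and state--symbol pairs. Let halting configurations repeat, and let $z\in\Gamma^\omega$ be the concatenation of all configurations. With initial state $q_0$ and $e=\#\,(q_0,w_1)\,w_2\cdots w_{|w|}\,\#^\omega$, the word $z$ is the unique solution of
\begin{equation}
\label{eq:run}
\begin{aligned}
z(i)&=e(i)&&(i<N),\\
z(i+N)&=f\big(z(i),z(i+1),z(i+2)\big)&&(i\ge0).
\end{aligned}
\end{equation}
Here $f\colon\Gamma^3\to\Gamma$ gives the next content of the middle cell and depends only on the machine. The rule also holds across the borders of configurations, because the end cells are never visited.

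\step{Plant}
After its initial letter, a trace consists of six tracks. One spells $e$. A Boolean track $o$ is an arbitrary $N_0$-ruler. The Boolean tracks $x,s,b$ and the $\Gamma$-valued track $z$ are unconstrained. (A $\Gamma$-valued track uses one proposition per symbol.)

To generate these traces, take states $(i,c,\lambda)$ with $0\le i\le|w|+1$, $c\in\mathbb Z_{N_0}$, and $\lambda\in\{0,1\}^3\times\Gamma$. Such a state shows $e(i)$, shows $o$ iff $c=0$, and shows $\lambda$ on the unconstrained tracks. It leads to all states $(\min(i+1,|w|+1),c+1,\lambda')$. The initial state leads to all states $(0,c,\lambda)$. The plant has polynomial size.

\step{HyperLTL formula}
Let $\run$ be the conjunction of
\begin{align*}
&r\Rightarrow\big((z{=}e)\U(z{=}e\wedge\X r)\big),\\
&\G\bigwedge_{\alpha,\beta,\gamma\in\Gamma}\Big(\big(r\wedge z{=}\alpha\wedge\X(z{=}\beta)\wedge\X\X(z{=}\gamma)\big)\\
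&\hspace{9em}\Rightarrow\X_r\big(z{=}f(\alpha,\beta,\gamma)\big)\Big),\\
&\F(z\text{ shows an accepting state}).
\end{align*}
The first two conjuncts hold for all $N$-rulers $r$ iff \eqref{eq:run} holds. So $\run$ holds for all $N$-rulers iff $z$ is the computation on $w$ and this computation accepts.

Obtain $\cnt_j$ and $\run_j$ from $\cnt$ and $\run$ as follows. Read $r$ on the trace $\pi_j$, from track $o$ if $j=0$ and from track $x$ otherwise. Read all other symbols on $\pi_{j+1}$. Put $\X$ in front to skip the initial letter. Now define
\begin{align*}
R_0&=\mathsf{true},\\
R_{j+1}&=\forall\pi_j.\,(R_j\Rightarrow\cnt_j),\\
\varphi&=\exists\pi_k.\forall\pi_{k-1}.\,(R_{k-1}\Rightarrow\run_{k-1}).
\end{align*}
As $\pi_j$ ranges over the traces satisfying $R_j$, the track read as $r$ ranges over exactly the $N_j$-rulers. For $j=0$ this holds by construction, and Lemma~\ref{lem:ruler} is the induction step. Hence the plant satisfies $\varphi$ iff the machine accepts $w$.

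Each $R_j$ occurs as a premise, so the prenex form of $\varphi$ has the strictly alternating prefix $\exists\pi_k\forall\pi_{k-1}\exists\pi_{k-2}\cdots$ of length $k+1$. The formula does not depend on $w$.
\end{proof}

Theorem~\ref{thm:gen-alt} and the space hierarchy theorem give the last entry of the table.

\begin{corollary}
\label{cor:gen-full}
\CS{HyperLTL}{general} is decidable. It is nonelementary in the size of the plant: for every $j$, the problem for some fixed formula lies outside $j$-\comp{EXPSPACE}.
\end{corollary}

\section{Related Work}
\label{sec:related}

The classification is due to Bonakdarpour and Finkbeiner~\cite{bf20} and builds on their studies of monitoring~\cite{bf18} and repair~\cite{bf19}. The survey~\cite{fin25} describes the wider area. Our proof relates to theirs as follows.

\begin{itemize}
\item We retain their guess-and-check approach to upper bounds, their arguments for the existential fragment, and their use of plants without controllable transitions. The reduction in Theorem~\ref{thm:tree-full} is theirs, restated for fans.

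\item Lemma~\ref{lem:kernel} isolates the bottom-up evaluation that they use for E$^*$A and lets it drive their marking procedure for AE$^*$ as well. The circuit reduction replaces their encoding of Horn clauses, a variant of which also appears in recent work on second-order hyperproperties~\cite{ffr26}.

\item Representing assignments by paths, and letting the controller choose the outermost block, come from~\cite{bf18,bf19,bf20}. Those reductions keep clauses and assignments in separate parts of the plant. Theorem~\ref{thm:acyc-alt} superimposes them.

\item On general graphs, \cite{bf20} cites~\cite{bek09} for \comp{NP}-hardness and~\cite{rabe16} for the bounds with alternation. We prove both directly.
\end{itemize}

Several other ingredients are classical. The set $K(G)$ is a special case of the supremal controllable sublanguage of \emph{supervisory control}~\cite{wr87}, and evaluating Boolean formulas in logarithmic space goes back to Lynch~\cite{lyn77}. Theorem~\ref{thm:acyc-a} uses the familiar device of reading a memoryless choice as a truth value. The automata construction is the standard one for HyperLTL \emph{model checking}~\cite{cfkmrs14,frs15}.

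The lower bound in Theorem~\ref{thm:gen-alt} reproves a theorem of Rabe~\cite{rabe16}. It is a streamlined form of Stockmeyer's \emph{yardstick} method~\cite{sto74}, which Sistla, Vardi, and Wolper~\cite{svw87} adapted to quantified temporal logic and which underlies earlier lower bounds for hyperlogics~\cite{frs15,rabe16,bf23}. The idea of gaining one exponential per alternation with a binary counter belongs to that line of work.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The upper bounds in Table~\ref{tab:main} follow from automata products, complementation, and the most permissive controller of a tree. Apart from reachability and satisfiability, the lower bounds need three constructions: a fan, a layered graph, and a counter. All of the arguments treat the formula as fixed and the controller as a set of transitions. It would be interesting to know how much of this economy survives when the formula is part of the input or the controller has bounded memory.

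\end{document}
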